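# The Sharp Curvature Exponent for the Non-Quasi-Newton Family with Non-Monotone Line Search on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the non-quasi-Newton family, which contains the Broyden class, with a line search that tries the unit step first, shortens rejected steps by safeguarded factors, and replaces the Wolfe constant $\varepsilon_2$ by $\max\{\varepsilon_2,1-\|s_k\|^p\}$. For every $p>1$, every fixed Broyden parameter in $(0,1]$ and every deterministic shortening rule, we construct a convex $C^\infty$ function with bounded level sets on which the iterates converge to a nonstationary point. Conversely, let $p\le1$ and keep the parameter away from the DFP and singular values. Then the gradients tend to zero in every infinite run on a convex $C^2$ function with bounded level sets. So for fixed parameters in $(0,1)$ and convex objectives, the customary restriction $p<1$ can be relaxed to $p\le 1$ and no further.

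**Keywords** Non-quasi-Newton method; Broyden class; non-monotone line search; curvature condition; global convergence; counterexample

## 1 Introduction

Let $f:R^n\to R$ be twice continuously differentiable. A variable metric method for the problem

$$\min f(x) \tag{1}$$

starts from a point $x_0$ and a symmetric positive definite matrix $B_0$, and sets

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_k=-B_k^{-1}g_k,\qquad g_k=\nabla f(x_k).$$

Updates that use function values and give up the quasi-Newton equation were studied by Yuan and Byrd [1] and by Chen and Jiao [2]. Write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The family of [2] is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{Q_k}{(y_k^Ts_k)^2}y_ky_k^T+\varphi_kV_kV_k^T, \tag{2}$$

where $t\in[0,1]$ and

$$Q_k=ty_k^Ts_k+2(1-t)R_k,\qquad R_k=f_{k+1}-f_k-g_k^Ts_k,$$

$$V_k=(s_k^TB_ks_k)^{1/2}\Big(\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}\Big).$$

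For $t=1$ this is the Broyden class, with BFGS at $\varphi_k=0$ and DFP at $\varphi_k=1$.

Under the Wolfe conditions, Powell [3] proved that BFGS converges on convex functions, and Byrd, Nocedal and Yuan [4] covered fixed parameters in $[0,1)$. For uniformly convex functions, Byrd and Nocedal [5] treated BFGS with backtracking. Byrd, Liu and Nocedal [6] treated the range

$$\varphi_k\le1-\delta,\qquad 1+\varphi_k(\mu_k-1)\ge\nu,\qquad \mu_k=\frac{s_k^TB_ks_k\;y_k^TB_k^{-1}y_k}{(y_k^Ts_k)^2}, \tag{3}$$

with $\delta,\nu\in(0,1)$.

Non-monotone line searches go back to Grippo, Lampariello and Lucidi [7]. Convergence with such searches on convex functions was proved by Han and Liu [8] for BFGS and by Xu [9] for the Broyden class. Following this work, Liu [10] combined (2) with the search below. The convergence proof in [10] assumes (3), uniform convexity and $p<1$.

**Algorithm 1.** The constants are $0<\varepsilon_1\le\varepsilon_2<1$, $0<\beta_1\le\beta_2<1$, $p\in R$ and an integer $M_0\ge0$.

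*Step 1.* Set $\lambda=1$. Let $h(k)$ be the largest index maximizing $f_j$ over $\max\{k-M_0,0\}\le j\le k$.

*Step 2.* Compute

$$\rho_1=\frac{f_{h(k)}-f(x_k+\lambda d_k)}{-\sum_{j=h(k)}^{k-1}g_j^Ts_j-\lambda g_k^Td_k},\qquad \rho_2=\frac{f_k-f(x_k+\lambda d_k)}{-\lambda g_k^Td_k}.$$

If $\max\{\rho_1,\rho_2\}\ge\varepsilon_1$, go to Step 4.

*Step 3.* Replace $\lambda$ by a number in $[\beta_1\lambda,\beta_2\lambda]$ and return to Step 2.

*Step 4.* Stop with $\lambda_k=\lambda$ if

$$\nabla f(x_k+\lambda d_k)^Td_k\ge\max\{\varepsilon_2,1-\|\lambda d_k\|^p\}\,g_k^Td_k. \tag{4}$$

Otherwise increase $\lambda$ and return to Step 2.

Step 3 includes the restricted quadratic interpolation of [10], with the safeguards made explicit. We write $\rho_1$ and (4) in the form used in the proofs of [10]. The test in Step 2 is printed there with a minimum, which makes it equivalent to our case $M_0=0$. Both readings are therefore covered.

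We ask how large $p$ may be once uniform convexity is dropped. The main result, Theorem 4.1, is a smooth convex counterexample for every $p>1$ and every fixed $\varphi\in(0,1]$. It applies to every deterministic implementation of Step 3, even one that uses derivatives of all orders at the trial points. Theorem 3.1 is the matching convergence result for $p\le1$ under (3). At $p=1$ the usual trace estimate breaks down, and we use a potential built from several sublevel sets instead. Theorem 3.2 shows that the counterexample needs $\varphi>0$.

The counterexamples of Dai [11], Mascarenhas [12] and Diao [13] concern nonconvex functions. The closest one we know is due to Liu, Wang, Wen, Yuan and Zhang [14]. They show that DFP, with suitably chosen strong Wolfe steps, can fail on a uniformly convex function with Hölder continuous Hessian. Our objective is only convex and our curvature condition is weaker. In return, the objective is $C^\infty$, the parameter may be arbitrarily close to BFGS, and the steps come from a line search fixed in advance. Like those authors, we fit the function to the iterates. Defining it in response to the queries is the resisting oracle idea of Nemirovski and Yudin [15].

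## 2 Preliminary assumptions and lemmas

The following assumptions hold throughout Sections 2 and 3.

**Assumption 1.** The function $f\in C^2(R^n)$ is convex and $D=\{x: f(x)\le f_0\}$ is bounded.

**Assumption 2.** The parameters satisfy (3), and the run is infinite: every $g_k$ is nonzero and every line search terminates.

Let $f_*=\min f$. Let $L$ bound $\|\nabla^2f\|$ within distance $1+\operatorname{diam}(D)/\beta_1$ of $D$. The letters $c,C$ denote positive constants independent of $k$. Put

$$a_k=-g_k^Ts_k,\quad r_k=\frac{y_k^Ts_k}{a_k},\quad \eta_k=g_k^TB_k^{-1}g_k=\frac{a_k}{\lambda_k},\quad \theta_k=\frac{Q_k}{y_k^Ts_k},\quad \bar g_k=g_k+\frac{y_k}{r_k}.$$

Then (4) and (2) become

$$r_k\ge\min\{1-\varepsilon_2,\|s_k\|^p\}, \tag{5}$$

$$B_{k+1}=\Big[B_k+\frac{\varphi_k\bar g_k\bar g_k^T-g_kg_k^T}{\eta_k}\Big]+\theta_k\frac{y_ky_k^T}{y_k^Ts_k}. \tag{6}$$

The matrix in brackets annihilates $s_k$.

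**Lemma 2.1.** All iterates lie in $D$, $\sum a_k<\infty$, and $f_k$ has a limit $f_\infty$.

**Proof.** Put $E_k=f_k+\varepsilon_1\sum_{j<k}a_j$. Step 2 gives $E_{k+1}\le\max\{E_{h(k)},E_k\}$, so $E_k\le f_0$. This proves the first two claims. By convexity, the bounded sequence $f_k+\sum_{j<k}a_j$ is nondecreasing, which proves the third. ∎

**Lemma 2.2.** We have

$$\|y_k\|^2\le Ly_k^Ts_k,\qquad 0<\theta_k\le2,\qquad Q_k\ge R_k>0,\qquad \frac{Q_k}{a_k^2}\ge\frac{r_k^2}{L\|s_k\|^2}. \tag{7}$$

Put $R_k(\tau)=f(x_k+\tau s_k)-f_k+\tau a_k$. If $\lambda_k<1$, then

$$(1-\varepsilon_1)a_k/\beta_1\le R_k(1/\beta_1)\le C\|s_k\|^2. \tag{8}$$

**Proof.** The first inequality holds because $y_k=\bar Gs_k$ for an averaged Hessian $0\preceq\bar G\preceq LI$. On $[0,1]$, the derivative $R_k'(\tau)$ rises from $0$ to $y_k^Ts_k>0$ with slope between $0$ and $L\|s_k\|^2$. Hence

$$\frac{(y_k^Ts_k)^2}{2L\|s_k\|^2}\le R_k\le y_k^Ts_k\le L\|s_k\|^2,$$

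and (7) follows.

If $\lambda_k<1$, Step 3 was used. The last step rejected by Step 2 was at most $\lambda_k/\beta_1$ and had $\rho_2<\varepsilon_1$. By convexity $\rho_2$ is nonincreasing in $\lambda$, so $\rho_2<\varepsilon_1$ at $\lambda_k/\beta_1$ too. This gives the left side of (8), and Taylor's theorem gives the right side. ∎

The next lemma is Powell's determinant argument [3].

**Lemma 2.3.** Every $B_k$ is positive definite. If $\operatorname{tr}B_K$ and $\sum_{k<K}1/\eta_k$ are both $O(K)$, then

$$\Big(\prod_{k<K}\frac{Q_k}{a_k^2}\Big)^{1/K}\le\frac CK\sum_{k<K}\frac1{\eta_k}=O(1), \tag{9}$$

and only $o(K)$ indices $k<K$ have $\lambda_k\ge1$.

**Proof.** For $\theta_k=1$ it is classical [6, 16] that

$$\det B_{k+1}=\det B_k\,\frac{y_k^Ts_k}{s_k^TB_ks_k}\,(1+\varphi_k(\mu_k-1)),$$

and that $B_{k+1}$ inherits positive definiteness when $y_k^Ts_k$ and the last factor are positive. The form (6) is block diagonal with respect to $\operatorname{span}(s_k)\oplus y_k^\perp$, and $\theta_k$ only multiplies the first block. So in general $B_{k+1}\succ0$ and

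$$\det B_{k+1}\ge\nu\,\det B_k\;\eta_kQ_k/a_k^2.$$

Since $\det B_K=O(K^n)$, the arithmetic-geometric mean inequality gives (9). Finally, $\lambda_k\ge1$ implies $1/\eta_k\ge1/a_k$, and $1/a_k\to\infty$. ∎

**Lemma 2.4.** Suppose that $f_\infty>f_*$ and

$$r_k\ge c\|s_k\|\quad\text{for all }k. \tag{10}$$

Then $\sum_{k<K}1/\eta_k\le C(1+\sum_{k<K}\theta_k)$ and $\operatorname{tr}B_K=O(K)$.

**Proof.** Put $w_k=a_k/r_k$. By (7) and (10),

$$\|\bar g_k-g_k\|^2\le Lw_k,\qquad cw_k\le a_k/\|s_k\|\le C. \tag{11}$$

In particular, $\bar g_k$ is bounded. For $0<\Delta\le f_\infty-f_*$ define

$$\Psi_k(\Delta)=\min\{(z-x_k)^TB_k(z-x_k): f(z)\le f_\infty-\Delta\}.$$

The following facts hold for all large $k$.

(a) $\Psi_k(\Delta)\ge\Delta^2/(4\eta_k)$.

(b) $\Psi_{k+1}(\Delta)\le\Psi_k(\Delta)+C/\eta_k+C\theta_k$.

(c) Given $\Delta$, there is $w>0$ such that $w_k\le w$ implies $\Psi_{k+1}(\Delta)\le\Psi_k(\Delta)-\delta\Delta^2/(8\eta_k)+C\theta_k$.

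(d) Given $w>0$, there is $\Delta'>0$ such that $w_k>w$ implies $\Psi_{k+1}(\Delta)\le C\theta_k$ for all $\Delta\le\Delta'$.

To prove them, let $z$ attain $\Psi_k(\Delta)$ and put $\xi=z-x_k$. Convexity gives $-g_k^T\xi\ge\Delta/2$, so (a) follows from the Cauchy-Schwarz inequality. Evaluating (6) at $\xi-s_k$ gives

$$\Psi_{k+1}(\Delta)\le\Psi_k(\Delta)+\frac{(1-\delta)(\bar g_k^T\xi)^2-(g_k^T\xi)^2}{\eta_k}+C\theta_k.$$

This proves (b). For small $w_k$, (11) gives $|\bar g_k^T\xi|\le(1+\delta/4)|g_k^T\xi|$, which proves (c).

For (d), take $z=x_k+hs_k/\|s_k\|$ with $h=\min\{1,cw/L\}$. By (11), $f(z)\le f_k-cwh/2\le f_\infty-cwh/4$. The vector $z-x_{k+1}$ is bounded and parallel to $s_k$, and $s_k^TB_{k+1}s_k\le L\theta_k\|s_k\|^2$. So (d) holds with $\Delta'=cwh/4$.

*Choice of levels.* Let $\Delta_1=f_\infty-f_*$. Given $\Delta_i$, choose $w^{(i)}$ by (c), and then choose $\Delta_{i+1}\le\Delta_i/2$ by (d) applied to $w^{(i)}$. Write $\Psi_k^i=\Psi_k(\Delta_i)$ for $1\le i\le2n+2$. For a given large $k$, let $l$ be the first of these indices with $w_k>w^{(l)}$, or $l=\infty$ if there is none. Using (c) for $i<l$, and (a) and (d) for $i>l$, we get

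$$\Psi^i_{k+1}\le\Psi^i_k-c/\eta_k+C\theta_k\qquad(i\ne l). \tag{12}$$

For a large constant $A$ put

$$S_k^i=\sum_{j<i}A^{2j}\Psi_k^j+A^{2i+1}\Psi_k^i,\qquad \Phi_k=\min_{1\le i\le 2n+2}S_k^i.$$

*The minimum is not attained at $i=2n+2$.* We first show that $B_k$ has an eigenvalue in each interval

$$I_i=[\Psi_k^{i+1}/C_1,\ C_1\Psi_k^i],\qquad 1\le i\le2n+1,$$

where $C_1\ge\operatorname{diam}(D)^2$ is a large constant independent of $A$. Let $z$ attain $\Psi_k^i$. Remove from $z-x_k$ its components along eigenvalues greater than $C_1\Psi_k^i$. This moves $z$ by at most $C_1^{-1/2}$, so the new point is feasible for $\Delta_{i+1}$. Since $\Psi_k^{i+1}>0$, some eigenvalue remains, and the largest remaining one is at least $\Psi_k^{i+1}/C_1$.

If the minimum were attained at $2n+2$, comparison with $S_k^i$ would give $\Psi_k^i\ge A\Psi_k^{i+1}$ for all $i\le2n+1$. For $A>C_1^2$, the $n+1$ intervals $I_1,I_3,\dots,I_{2n+1}$ would then be disjoint. This is impossible.

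*Decrease of $\Phi_k$.* Let $\Phi_k=S_k^i$ with $i<2n+2$. For large $A$ we claim that

$$\Phi_{k+1}\le\Phi_k-1/\eta_k+C_A\theta_k.$$

- If $l>i$, apply (12) to every term of $S^i$.
- If $l<i$, the increase $A^{2l}C/\eta_k$ allowed by (b) is outweighed by the decrease $A^{2i+1}c/\eta_k$ in the last term.
- If $l=i$, then $\Psi_{k+1}^{i+1}\le C\theta_k$ by (d). So (a), (b) and (12) give

$$S_{k+1}^{i+1}\le S_k^i-A^{2i}\,\frac{(A-1)c-C}{\eta_k}+C_A\theta_k.$$

This proves the claim, and summing it proves the first assertion. The second follows from $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+C/\eta_k+2L$. ∎

## 3 Global convergence

**Theorem 3.1.** Let Assumptions 1 and 2 hold, and let $t\in[0,1]$ and $p\le1$. Then $f_k\to f_*$ and $g_k\to0$.

**Proof.** Suppose that $f_\infty>f_*$. The steps are bounded, so (5) implies (10), and Lemmas 2.4 and 2.3 apply.

By (7) and (10), $Q_k/a_k^2\ge c$ for every $k$. Then (9) and Lemma 2.4 give $\sum_{k<K}\theta_k\ge cK$ for large $K$. Since $\theta_k\le2$, there is $c'>0$ such that at least $c'K$ indices $k<K$ have $\theta_k\ge c'$. All but $o(K)$ of them have $\lambda_k<1$. For these, (8) and (10) give

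$$Q_k/a_k^2=\theta_kr_k/a_k\ge c\,a_k^{-1/2}\to\infty.$$

So the left side of (9) tends to infinity, a contradiction. Hence $f_k\to f_*$, and $g_k\to0$ by compactness of $D$. ∎

The exponent entered only through (10). Uniform convexity also implies (10), so under uniform convexity the same proof needs no restriction on $p$.

**Theorem 3.2.** Let Assumptions 1 and 2 hold, with $t\in[0,1]$, $p>1$ and all $\varphi_k\le0$. If $f\in C^q$ for an integer $q>p+1$, then $f_k\to f_*$ and $g_k\to0$.

**Proof.** Suppose that $f_\infty>f_*$. Then $\|g_k\|\ge c$, and (6) gives $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-c/\eta_k+2L$. So Lemma 2.3 applies.

By (5) and (7), $Q_k/a_k^2\ge c\|s_k\|^{2p-2}\ge ca_k^{2p-2}$. If $\lambda_k\ge1$, it follows that $\log(Q_k/a_k^2)\ge-C-C/\eta_k$. These indices contribute at least $-CK$ to the logarithm of the product in (9). It therefore suffices to show that $Q_k/a_k^2\to\infty$ along the indices with $\lambda_k<1$.

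Take the Taylor polynomial of $R_k(\tau)$ of degree $q-1$ at $\tau=1$. For $0<h\le1$, its absolute value on $[1-h,1]$ is at most $R_k+C(h\|s_k\|)^q$. Equivalence of norms on polynomials, together with (8), gives

$$hr_ka_k\le C\big(R_k+(h\|s_k\|)^q\big),\qquad a_k\le C(R_k+\|s_k\|^q).$$

If $R_k\ge\|s_k\|^q$, then $R_k\ge ca_k$. Otherwise $\|s_k\|\ge ca_k^{1/q}$. Taking $h=R_k^{1/q}/\|s_k\|$ then gives $R_k^{1-1/q}\ge ca_k\|s_k\|^{p-1}$, so $R_k\ge ca_k^{1+p/(q-1)}$. In both cases $Q_k/a_k^2\ge R_k/a_k^2\to\infty$. ∎

## 4 Failure of global convergence

A *deterministic rule* chooses the new $\lambda$ in Step 3 as an arbitrary function of the history of the run. The history may include the values and all derivatives of $f$ at $x_0$ and at the trial points used so far.

**Theorem 4.1.** Let $n\ge2$, $p>1$ and $t\in[0,1]$. Fix the other constants of Algorithm 1 and a deterministic rule. Let $\varphi_k\in(0,1]$ be a prescribed sequence with $\log(1/\varphi_k)=O(k^2)$, for example a constant. Then there are a convex $f\in C^\infty(R^n)$ with bounded level sets and a point $x_0$ such that, with $B_0=I$, every line search terminates and $x_k$ converges to a nonstationary point.

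The run alternates between two kinds of step. A very short unit step passes (4) and greatly enlarges $B_k$ through the term $\varphi_k\bar g_k\bar g_k^T/\eta_k$. A nearly exact step then prepares an even shorter unit step.

**Proof.** We first take $n=2$ and allow a general $B_0$.

**(i) Form of the function.** Fix an even convex $G\in C^\infty(R)$ with $G(w)=w^2/2$ for $|w|\le2$ and $|G'|\le3$ everywhere. We construct

$$f(u,v)=\psi(v)+G(u-\omega(v)),\qquad \psi''\ge3|\omega''|. \tag{13}$$

Write $N(m)=(1,-m)^T$ and $e_2=(0,1)^T$. Such a function is convex, because

$$\nabla^2f=G''N(\omega')N(\omega')^T+(\psi''-G'\omega'')e_2e_2^T.$$

Fix an even $C^\infty$ probability density that is positive exactly on $(-1,1)$. To *round* the maximum of two affine functions with radius $h$ means to convolve it with this density scaled to $(-h,h)$. The result is smooth and convex, and it differs from the maximum only within distance $h$ of the corner.

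Cycles are numbered $j=J,J+1,\dots$, and cycle $j$ consists of iterations $k=2(j-J)$ and $k+1$. Asymptotic notation refers to $j\to\infty$ and is uniform in $J$ and in the rule. Thus the inequalities below hold for all $j\ge J$ once $J$ is large. A quantity is *negligible* if its absolute value is at most $\exp(-j^3+O(j^2))$. Put

$$m_j=e^{-j^2},\quad \Gamma_j=e^{-j^2/2},\quad \tau=\beta_2^{-1/4},\quad c_0=\frac{\beta_1(1-1/\tau)}{2\tau^2},\quad \varepsilon_0=\min\{\tfrac12,1-\varepsilon_1\}.$$

**(ii) Induction hypothesis.** At the start of cycle $j$ we require $x_k=(u_j,v_j)^T$ and

$$g_k=u_jN(m_j)-\gamma_je_2,\qquad B_k=\frac{g_kg_k^T}{\eta_k}+b\,N(m_j)N(m_j)^T, \tag{14}$$

where

$$1\le u_j\le1+\sum_{i=J}^{j-1}m_i,\qquad \frac{\gamma_j}{m_{j-1}},\ \eta_ke^{j^3}\in[\tfrac12,2],\qquad 0<b\le\frac1{\eta_k}. \tag{15}$$

Then $u_j\le1.1$ and $d_k=\sigma_j(m_j,1)^T$, where $\sigma_j=\eta_k/\gamma_j$ is negligible. We also require that all earlier steps decreased $f$, with a total decrease of at most $\gamma_i$ in cycle $i$.

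Define $\zeta_j>0$ by

$$b+\varphi_k(u_j+\zeta_j)^2/\eta_k=b_1:=e^{(j+1)^3}. \tag{16}$$

Then $e^{j^2}\le\zeta_j\le e^{O(j^2)}$, so $\hat m_j=m_j-\gamma_j/\zeta_j$ lies in $[0,m_j]$. Put $\psi_j=f_k-u_j^2/2$, $v_j'=v_j+\sigma_j$, and

$$P_j(v)=\psi_j-\gamma_j(1+u_j/\zeta_j)(v-v_j),\qquad \omega_j(v)=\hat m_j(v-v_j).$$

With $(\psi,\omega)=(P_j,\omega_j)$, formula (13) has value $f_k$ and gradient $g_k$ at $x_k$.

Finally, we require that $\psi$ and $\omega$ have been defined on the two half-lines

$$v\le v_j+2\sigma_j\quad\text{and}\quad v\ge v_j'+\tau F_j,\qquad\text{where } c_0^{\,j-J}\le F_j\le\tau^{-2(j-J)},$$

with the following properties.

- They are smooth there and satisfy $\psi''\ge3|\omega''|$. All earlier trial points lie over these half-lines.
- On the left half-line, $(\psi,\omega)=(P_j,\omega_j)$ near $[v_j,v_j+2\sigma_j]$.
- On the right half-line, $\omega=0$. Near its endpoint, $\psi$ equals $W_j(v)=\psi_j+\Gamma_j(v-v_j'-F_j)$.

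For $j=J$ take $x_0=(1,0)^T$, $\gamma_J=m_{J-1}$, $\eta_0=e^{-J^3}$, $b=F_J=1$ and $\psi_J=0$. Use the affine formulas on the whole of each half-line.

In the rest of the cycle we omit the subscript $j$ on $m,\hat m,\gamma,\sigma,\zeta,F$.

**(iii) The short step.** Put $z=(m-\hat m)\sigma=\eta_k/\zeta$. The function is quadratic along the unit step, and

$$y_k=zN(\hat m),\qquad y_k^Ts_k=z^2=2R_k,\qquad r_k=\eta_k/\zeta^2.$$

Hence $\theta_k=1$ and $\rho_2=1-r_k/2\ge\varepsilon_1$. Since $p>1$,

$$r_k\ge e^{-j^3-O(j^2)}\ge e^{-pj^3+O(j^2)}\ge\|s_k\|^p.$$

So the unit step is accepted.

From $\gamma e_2=\zeta(N(\hat m)-N(m))$ we get $g_k=(u_j+\zeta)N(m)-\zeta N(\hat m)$ and $\bar g_k=(u_j+\zeta)N(m)$. By (6) and (16),

$$B_{k+1}=N(\hat m)N(\hat m)^T+b_1N(m)N(m)^T,$$

$$g_{k+1}=(u_j+\zeta)N(m)-(\zeta-z)N(\hat m).$$

Therefore $N(\hat m)^Td_{k+1}=\zeta-z$ and $N(m)^Td_{k+1}=-(u_j+\zeta)/b_1$. That is, $d_{k+1}=\Lambda(m',1)^T$ with

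$$\Lambda=\frac\zeta\gamma\Big(\zeta-z+\frac{u_j+\zeta}{b_1}\Big)\ge\tau,\qquad m'=m-\frac{u_j+\zeta}{b_1\Lambda}.$$

Also $\eta_{k+1}\ge(\zeta-z)^2\ge1$. Write $g_{k+1}=(u_j+z)N(m')-\gamma'e_2$. The quantities $z$, $m-m'$ and $\gamma-\gamma'$ are negligible.

**(iv) The next line search.** Call $v-v_j'$ the *offset* of a point. The trial step $\lambda$ has offset $\lambda\Lambda$, so the first trial has offset at least $\tau F$.

Every trial point has first coordinate at least $u_j$. At offsets of at least $\tau F$ we have $\omega=0$ and, by convexity, $\psi\ge W_j$. The value at such a trial point is therefore at least

$$f_k+(\tau-1)\Gamma_jF\ge f_k+e^{-j^2/2-O(j)}. \tag{17}$$

On the other hand, the bound on the earlier decreases gives $f_{h(k+1)}\le f_k+e^{-j^2+O(j)}$. All these trials are thus rejected in Step 2, and the rule sees only data that are already fixed.

Let $\hat\ell$ be the first offset below $\tau F$ that the rule produces. Then $\beta_1\tau F\le\hat\ell<\tau F$. Put

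$$\hat F=\hat\ell/\tau^3<F/\tau^2,\qquad \hat W(v)=\psi_j+\Gamma_{j+1}(v-v_j'-\hat F).$$

Since $\Gamma_{j+1}/\Gamma_j\to0$, the lines $W_j$ and $\hat W$ cross at offset $(1+o(1))F$. Round their maximum with radius $(1-1/\tau)F/2$. The rounding interval lies within the offsets $(F/\tau,\tau F)$. Use the result, with $\omega=0$, to extend the right half-line down to offset $\tau\hat F$.

The trial $\hat\ell$ now lies in the defined region. Its value is at least $f_k+(\tau-1)\Gamma_{j+1}\hat F$, so it is rejected as in (17). The rule then produces an offset $\ell$ with

$$\beta_1^2F\le\ell\le\beta_2\hat\ell=\hat F/\tau. \tag{18}$$

The function is still undefined there. We shall make this trial acceptable, so that

$$u_{j+1}=u_j+\sigma m+\ell m'\in[u_j,u_j+m],\qquad v_{j+1}=v_j'+\ell.$$

**(v) The long step.** For a number $\xi\in[0,m^2]$ to be chosen, put $\kappa=\gamma'-\xi$ and prescribe

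$$g_{k+2}=u_{j+1}N(m')-\xi e_2,\qquad f_{k+2}=f_{k+1}-\ell\gamma'+\varepsilon_0\kappa\ell. \tag{19}$$

Then $r_{k+1}=\kappa/\gamma'\in[1-\varepsilon_2,1]$ and $\rho_2=1-\varepsilon_0r_{k+1}\ge\varepsilon_1$, so the trial is accepted. The decrease over the cycle is at most $\sigma\gamma+\ell\gamma'\le\gamma$. Moreover, $\theta_{k+1}$ equals the constant $\theta=t+2(1-t)\varepsilon_0$.

We have $y_{k+1}=\kappa Y$, where

$$Y=e_2+qN(m'),\qquad q=(u_{j+1}-u_j-z)/\kappa=o(1).$$

The bracket in (6) annihilates $(m',1)^T$, so

$$B_{k+2}=b_2N(m')N(m')^T+\frac{\theta\kappa}{\ell}YY^T.$$

Here $b_2$ is the $(1,1)$ entry of that bracket. The vectors $g_{k+1}$ and $\bar g_{k+1}$ are bounded and $\eta_{k+1}\ge1$, so $b_2=b_1+O(1)$.

Put $\Delta=m'-m_{j+1}=(1-o(1))m$. Comparing coefficients of $N(m')$ and $e_2$ shows that $d_{k+2}=\sigma_{j+1}(m_{j+1},1)^T$ holds precisely when

$$\sigma_{j+1}=\frac{u_{j+1}+q\xi}{b_2\Delta},\qquad \xi=\frac{\theta\kappa(1-q\Delta)(u_{j+1}+q\xi)}{\ell b_2\Delta}. \tag{20}$$

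On $0\le\xi\le m^2$, the right side of the second equation is continuous, positive and negligible. The intermediate value theorem gives a solution, which we take as $\xi$.

Now $g_{k+2}$ has the form (14), with

$$\gamma_{j+1}=u_{j+1}\Delta+\xi=(1+o(1))u_{j+1}m,\qquad \eta_{k+2}=\gamma_{j+1}\sigma_{j+1}=(1+o(1))\frac{u_{j+1}^2}{b_1}.$$

The matrix $B_{k+2}-g_{k+2}g_{k+2}^T/\eta_{k+2}$ annihilates $d_{k+2}$. Since $B_{k+2}\succ0$, it is a positive multiple of $N(m_{j+1})N(m_{j+1})^T$. The multiple is $(B_{k+2})_{11}-u_{j+1}^2/\eta_{k+2}=o(b_1)$. Thus (14) and (15) hold for $j+1$, and they determine $P_{j+1}$ and $\omega_{j+1}$.

**(vi) Realizing the prescribed data.** Since $m=o(\gamma)$, (19) gives

$$\psi_j-\psi_{j+1}=(1-\varepsilon_0+o(1))\gamma\ell.$$

The slope of $P_j$ is $-(1+o(1))\gamma$, and that of $P_{j+1}$ is $o(\gamma)$. So these lines cross at offset $(1-\varepsilon_0+o(1))\ell$. Extend $\psi$ up to $v_{j+1}+2\sigma_{j+1}$ by their maximum, rounded with radius $\varepsilon_0\ell/2$. The rounding interval lies strictly between $v_j+2\sigma$ and $v_{j+1}$. On its middle half, $\psi''\ge c\gamma/\ell$.

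Put $\omega=(1-\chi)\omega_j+\chi\omega_{j+1}$, where $\chi$ is a fixed smooth step function rescaled to rise from $0$ to $1$ on that middle half. There $|\omega''|\le Cm/\ell=o(\gamma/\ell)$, and elsewhere on the new piece $\omega''=0$. So the inequality in (13) holds, and the data (19) are realized.

On the right side, the choice

$$F_{j+1}=\hat F-\ell-\sigma_{j+1}-(\psi_j-\psi_{j+1})/\Gamma_{j+1}$$

makes $W_{j+1}=\hat W$. The last two subtracted terms are positive and $o(F)$, and $\hat F-\ell\ge2c_0F$ by (18). Hence $c_0F\le F_{j+1}\le F/\tau^2$. The new right endpoint has offset $\ell+\sigma_{j+1}+\tau F_{j+1}<\tau\hat F$. Extend $(\psi,\omega)=(\hat W,0)$ down to it. This completes the induction.

**(vii) The limit.** The gaps between the half-lines are nested and shrink to a point $\bar v$. On the pieces added in cycle $j$, we have $|\psi-\psi_j|+|\omega|\le C\Gamma_j$. For each $i\ge1$ we also have

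$$|\psi^{(i)}|+|\omega^{(i)}|\le C_i\Gamma_jF_j^{1-i}\le C_i\,e^{-j^2/2}c_0^{-ij}\to0.$$

The numbers $\psi_j$ converge. Therefore $\psi$ and $\omega$ extend to $C^\infty$ functions on $R$, and $f$ is convex by (13). Its level sets are bounded because $\psi$ and $G$ are coercive.

No value was changed after it had been defined, so the method applied to $f$ follows the constructed run. The iterates converge, since $v_j\to\bar v$ and $\sum m_j<\infty$. Every $g_k$ has first component at least $1$, so the limit is not stationary.

For $n>2$, add half the squared norm of the remaining variables, start them at zero, and extend $B_0$ by the identity.

To obtain $B_0=I$, put $T=(B_0/\|B_0\|)^{1/2}$ and $\tilde f(x)=f(T^{-1}x)/\|B_0\|$. The transformed run starts from the identity and has iterates $Tx_k$. The quantities $\rho_1,\rho_2,r_k$ are unchanged and the steps are no longer than before, so (5) still holds. The matrix $T$ does not depend on the rule. We may therefore apply the construction to the given rule expressed in the original variables. ∎

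Theorems 3.1, 3.2 and 4.1 together settle the case of fixed parameters in $[0,1)$.

**Corollary 4.2.** Fix $n\ge2$, $t\in[0,1]$, $\varphi_k\equiv\varphi\in[0,1)$, the constants of Algorithm 1 and a deterministic rule. Then $g_k\to0$ in every infinite run on every convex $C^\infty$ function with bounded level sets if and only if $p\le1$ or $\varphi=0$.

## References

[1] Yuan Y X, Byrd R H. Non-quasi-Newton updates for unconstrained optimization, J Comput Math, 1995, 13(2): 95-107.

[2] Chen L P, Jiao B C. Convergence properties of the preconvex part of non-quasi-Newton's family, Mathematica Numerica Sinica, 2000, 22(3): 369-378.

[3] Powell M J D. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Cottle R W, Lemke C E, eds, Nonlinear Programming, SIAM-AMS Proc IX, 1976, 53-72.

[4] Byrd R H, Nocedal J, Yuan Y X. Global convergence of a class of quasi-Newton methods on convex problems, SIAM J Numer Anal, 1987, 24: 1171-1190.

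[5] Byrd R H, Nocedal J. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J Numer Anal, 1989, 26: 727-739.

[6] Byrd R H, Liu D C, Nocedal J. On the behavior of Broyden's class of quasi-Newton methods, SIAM J Optim, 1992, 2: 533-557.

[7] Grippo L, Lampariello F, Lucidi S. A nonmonotone line search technique for Newton's method, SIAM J Numer Anal, 1986, 23: 707-716.

[8] Han J Y, Liu G H. Global convergence analysis of a new nonmonotone BFGS algorithm on convex objective functions, Comput Optim Appl, 1997, 7: 277-289.

[9] Xu D C. Global convergence of the Broyden's class of quasi-Newton methods with nonmonotone linesearch, Acta Math Appl Sinica (English Series), 2003, 19: 19-24.

[10] Liu H W. Global convergence of the non-quasi-Newton method with non-monotone line search for unconstrained optimization problem, Ninth International Symposium on Operations Research and Its Applications (ISORA'10), 2010.

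[11] Dai Y H. Convergence properties of the BFGS algorithm, SIAM J Optim, 2002, 13: 693-701.

[12] Mascarenhas W F. The BFGS method with exact line searches fails for non-convex objective functions, Math Program, 2004, 99: 49-61.

[13] Diao R. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

[14] Liu B, Wang Z, Wen Z, Yuan Y, Zhang L. On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.

[15] Nemirovski A S, Yudin D B. Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[16] Fletcher R. Practical Methods of Optimization, 2nd ed, Wiley, 1987.
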